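\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{question}{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\fedavg}{\textsc{FedAvg}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1, #2\rangle}

\title{Conservative Compositions and Convexity,\\ with a Short Convergence Proof for Federated Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main result of Charles and Rush: if the iterated gradient steps of every client are conservative, then federated averaging is gradient descent on a surrogate loss, converging linearly for strongly convex clients and at rate $1/(2t)$ for convex clients. In place of the spectral analysis of iterated Jacobians, we use one observation: a firmly nonexpansive map composed with a Lipschitz monotone map, if it is a gradient at all, is the gradient of a convex function. The convex rate then follows by subtracting two tangent inequalities. We obtain the same constants, quote no convergence theorem for gradient descent, and need only Lipschitz gradients instead of infinite differentiability. The original convex theorem also asserts that the surrogate attains its infimum. We show that this clause is false, and prove the rate in a form that does not depend on it.
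\end{abstract}

\section{Introduction}\label{sec:intro}

This note concerns compositions of vector fields on $\R^n$. A field is \emph{conservative} if it is the gradient of a differentiable function, called its potential. Following \citet{charles2022}, we call $V$ \emph{$k$-conservative} if its $k$-fold composition $V^k$ is conservative. They used this notion to identify federated averaging with gradient descent on a surrogate loss and to derive convergence rates (their Theorems 11--13; we use the arXiv numbering throughout). Our aim is a more direct proof of these results.

\paragraph{Notation.} We write $\ip{\cdot}{\cdot}$ and $\norm{\cdot}$ for the Euclidean inner product and norm, and $I = V^0$ for the identity. By $0$-strongly convex we mean convex.

\paragraph{Summary.} The convex rate turns on the following question.

\begin{question}\label{q:main}
If a composition $U \circ W$ has a potential, when must that potential be convex?
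\end{question}

Our answer uses two standard notions.

\begin{definition}
A field $V$ is monotone if $\ip{V(x)-V(y)}{x-y} \geq 0$ for all $x,y$. It is firmly nonexpansive if $\ip{V(x)-V(y)}{x-y} \geq \norm{V(x)-V(y)}^2$ for all $x,y$, or equivalently (expand the square) if $2V-I$ is $1$-Lipschitz.
\end{definition}

Section~\ref{sec:fl} defines the surrogate, Section~\ref{sec:lemma} answers Question~\ref{q:main}, and Section~\ref{sec:rates} deduces both rates. The appendix contains only examples.

\paragraph{Gradients and Gradient Steps.} Besides the usual characterizations of convexity (by midpoints, by tangent planes, and by monotonicity of the gradient), we use two facts from calculus. First, if $\nabla h$ is $L$-Lipschitz, then integrating along a segment gives
\begin{equation}\label{eq:upper}
h(z) \leq h(x) + \ip{\nabla h(x)}{z-x} + \tfrac{L}{2}\norm{z-x}^2.
\end{equation}
Second, if $f$ is $\alpha$-strongly convex and $\nabla f$ is $\beta$-Lipschitz, with $\alpha \geq 0$ and $\beta > 0$, then
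\begin{equation}\label{eq:step}
I - \frac{2}{\alpha+\beta}\nabla f \quad\text{is $\lambda$-Lipschitz, where}\quad \lambda := \frac{\beta-\alpha}{\beta+\alpha}.
\end{equation}
For $f \in \mathcal{C}^2$ this is immediate from $\alpha I \preceq \nabla^2 f \preceq \beta I$. For other $f$, convolve with a mollifier, which preserves both hypotheses, and pass to the limit.

\section{Federated Averaging and Its Surrogate Loss}\label{sec:fl}

Clients $c = 1,\dots,C$ hold differentiable losses $f_c : \R^n \to \R$. Fix a client learning rate $\gamma > 0$, a server learning rate $\eta > 0$, and a number $k \geq 1$ of local steps. In the deterministic form studied by Charles and Rush, \fedavg{} \citep{mcmahan2017} is the iteration
\begin{equation}\label{eq:fedavg}
x_{t+1} = x_t - \eta\,\big(x_t - T(x_t)\big), \qquad T := \frac{1}{C}\sum_{c=1}^C V_c^k, \qquad V_c := I - \gamma\nabla f_c.
\end{equation}
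Suppose each $V_c$ is $k$-conservative, say $V_c^k = \nabla h_c$, and set
\begin{equation}\label{eq:surrogate}
H := \frac{1}{C}\sum_{c=1}^C h_c, \qquad f_s(x) := \tfrac12\norm{x}^2 - H(x).
\end{equation}
Then $T = \nabla H$ and $\nabla f_s = I - T$, so \eqref{eq:fedavg} reads $x_{t+1} = x_t - \eta\nabla f_s(x_t)$. This is their Theorem 11, with their proof. The \emph{surrogate loss} $f_s$ is unique up to an additive constant. Both rates concern $\eta = 1$, in which case $x_{t+1} = T(x_t)$.

To reach the rates, Charles and Rush track the eigenvalues of the Jacobians of the $V_c^j$ (Proposition 5), a step that rests on simultaneously diagonalizing symmetric matrices whose product is symmetric. They convert these bounds into properties of the surrogate (Lemmas 9 and 10), and then apply two textbook theorems on gradient descent. We know of no other proof of their convex rate. We work instead with $T$ and $H$.

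\begin{center}
\textit{Lipschitz bounds pass from the $V_c$ to $T$ without any conservatism.\\ The only property that needs an argument is the convexity of $H$.}
\end{center}

\section{Conservatism and Convexity}\label{sec:lemma}

We now answer Question~\ref{q:main}. The idea is to examine the pair of points at which midpoint convexity fails most, after adding a penalty to ensure that such a pair exists.

\begin{lemma}\label{lem:convex}
Let $U$ be firmly nonexpansive, and let $W$ be monotone and Lipschitz. If $U \circ W = \nabla h$, then $h$ is convex.
\end{lemma}

\begin{proof}
Fix $m \in \R^n$ and $\varepsilon > 0$. Since $\nabla h$ is Lipschitz, $|h|$ grows at most quadratically, so
\[
\Phi(v) := h(m+v) + h(m-v) + \varepsilon\norm{v}^4
\]
attains its minimum at some $u$. Put $p := W(m+u) - W(m-u)$ and $q := \nabla h(m+u) - \nabla h(m-u)$. The equation $\nabla\Phi(u) = 0$ says that $q = -4\varepsilon\norm{u}^2 u$. Applying firm nonexpansiveness of $U$ at the points $W(m \pm u)$, and then monotonicity of $W$, we get
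\[
\norm{q}^2 \leq \ip{p}{q} = -4\varepsilon\norm{u}^2\ip{p}{u} \leq 0.
\]
Hence $q = 0$, and so $u = 0$. That is, $2h(m) \leq h(m+v) + h(m-v) + \varepsilon\norm{v}^4$ for all $v$. Letting $\varepsilon \to 0$, the continuous function $h$ is midpoint convex, and therefore convex.
\end{proof}

Monotonicity of $U$ would not be enough: a quarter turn of the plane is monotone, and its square is the gradient of $-\frac12\norm{x}^2$.

The lemma is a nonlinear counterpart of the fact that a symmetric product of two positive semidefinite matrices is positive semidefinite, which underlies Proposition 5 of Charles and Rush. We have not found it in the literature, although convexity criteria of a related kind, based on injectivity of the gradient, are known \citep{griewank1991}. It also has a proximal reading. By \citet{moreau1965}, proximal maps are exactly the $1$-Lipschitz gradients of convex functions, and they are firmly nonexpansive. \citet[Example 3.5]{combettes2018} points out that composition tends to leave this class because symmetry is lost. By Lemma~\ref{lem:convex}, for two proximal maps on $\R^n$ the loss of conservatism is the only obstruction.

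\section{Convergence Rates for Federated Averaging}\label{sec:rates}

Throughout this section $\eta = 1$, the $x_t$ are the iterates \eqref{eq:fedavg}, and $f_s$ is given by \eqref{eq:surrogate}. Our assumptions are those of Charles and Rush, without their requirement that $f_c \in \mathcal{C}^\infty$.

\begin{assumption}\label{as:cons}
Each $V_c$ is $j$-conservative for $j = 1,\dots,k$.
\end{assumption}

\begin{assumption}\label{as:lip}
Each $\nabla f_c$ is $\beta$-Lipschitz, where $\beta > 0$.
\end{assumption}

We begin with their Theorem 12, for which only the case $j = k$ of Assumption~\ref{as:cons} is needed.

\begin{theorem}\label{thm:sc}
Let Assumption~\ref{as:lip} hold, let each $f_c$ be $\alpha$-strongly convex with $\alpha > 0$, and let $\gamma = 2/(\alpha+\beta)$. If each $V_c$ is $k$-conservative, then $f_s$ has a unique minimizer $x_s^*$, and
\[
\norm{x_t - x_s^*} \leq \left(\frac{\beta-\alpha}{\beta+\alpha}\right)^{kt}\norm{x_0 - x_s^*}.
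\]
\end{theorem}

\begin{proof}
By \eqref{eq:step}, each $V_c$ is $\lambda$-Lipschitz, so $T$ is $\lambda^k$-Lipschitz with $\lambda < 1$. The contraction principle gives a unique fixed point $x_s^*$ and the stated bound. By Cauchy--Schwarz, $\nabla f_s = I - T$ is monotone. Thus $f_s$ is convex, and its minimizers are the fixed points of $T$.
\end{proof}

This contraction argument is due to \citet[Theorem 2.11]{malinovsky2020}; we have added only the last two sentences. We turn to the convex rate, which is the new rate of Charles and Rush (their Theorem 13).

\begin{theorem}\label{thm:convex}
Let Assumptions~\ref{as:cons} and~\ref{as:lip} hold, let each $f_c$ be convex, and let $\gamma = 1/\beta$. Then for every $z \in \R^n$ and $t \geq 1$,
\begin{equation}\label{eq:rate}
f_s(x_t) - f_s(z) \leq \frac{1}{2t}\norm{x_0 - z}^2.
\end{equation}
In particular, this holds for every minimizer $z = x_s^*$ of $f_s$.
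\end{theorem}

\begin{proof}
By \eqref{eq:step} with $\alpha = 0$, the map $2V_c - I$ is $1$-Lipschitz. So $V_c$ is firmly nonexpansive, and $T$ and all the $V_c^j$ are $1$-Lipschitz. Starting from $V_c^0 = I$, apply Lemma~\ref{lem:convex} to $V_c \circ V_c^{j-1}$ for $j = 1,\dots,k$ in turn: each $V_c^j$ has a convex potential, and so is monotone, as the next step requires. Hence $H$ is convex.

Let $y = T(x) = \nabla H(x)$. By \eqref{eq:upper} and by convexity,
\begin{align*}
H(z) &\leq H(x) + \ip{y}{z-x} + \tfrac12\norm{z-x}^2,\\
H(y) &\geq H(x) + \ip{y}{y-x}.
\end{align*}
Subtracting, and adding $\frac12\norm{y}^2 - \frac12\norm{z}^2$ to both sides, we obtain
\begin{equation}\label{eq:onestep}
f_s(y) - f_s(z) \leq \tfrac12\norm{x-z}^2 - \tfrac12\norm{y-z}^2.
\end{equation}
The case $z = x$ shows that $f_s(x_t)$ is nonincreasing in $t$. Summing \eqref{eq:onestep} over $x = x_0,\dots,x_{t-1}$ therefore gives $t\,(f_s(x_t) - f_s(z)) \leq \frac12\norm{x_0 - z}^2$.
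\end{proof}

Telescoping an inequality of the form \eqref{eq:onestep} is the classical route to $1/t$ rates for proximal and gradient methods \citep{guler1991,beck2009}. Without conservatism, \citet[Theorem 2.3]{malinovsky2020} show that the iterates converge, and bound $\norm{x_{t+1}-x_t}$, assuming that a fixed point exists. There is no surrogate in their setting, so their theorem contains no bound like \eqref{eq:rate}.

\subsection{Existence of Minimizers}

Theorem 13 of Charles and Rush assumes in addition that each $f_c$ has a minimizer, and concludes that $f_s$ has one. The argument takes an average of convex functions with minimizers to have a minimizer. This can fail, and so can the conclusion. For every $k$, Appendix~\ref{app:nomin} gives two clients that meet all of their hypotheses and whose surrogate has no minimizer. Theorem~\ref{thm:convex} is unaffected, and gives $f_s(x_t) \to \inf f_s$ in all cases. One further hypothesis restores the existence claim.

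\begin{proposition}\label{prop:exist}
In the setting of Theorem~\ref{thm:convex}, suppose that each $f_c$ has a minimizer and that some $f_c$ has a bounded set of minimizers. Then $f_s$ has a minimizer.
\end{proposition}

\begin{proof}
The function $g_c := \frac12\norm{\cdot}^2 - h_c$ has monotone gradient $I - V_c^k$, so it is convex and its minimizers are the fixed points of $V_c^k$. By \eqref{eq:upper}, $f_c(V_c(x)) \leq f_c(x) - \norm{\nabla f_c(x)}^2/(2\beta)$, so these fixed points are exactly the minimizers of $f_c$. Thus every $g_c$ is bounded below. One of them tends to $+\infty$ at infinity, being a convex function with a nonempty bounded set of minimizers. Their average $f_s$ therefore does too, and so attains its infimum.
\end{proof}

\section{Summary and Open Questions}

Conservatism enters the proof in two places. At step $k$ it supplies the potential $H$, and at steps $1,\dots,k$ it lets Lemma~\ref{lem:convex} carry convexity forward. Everything else uses only Lipschitz bounds. Since the $V_c^j$ are never differentiated, the rates also cover losses without second derivatives everywhere, such as Huber regression with orthogonal features on each client (Appendix~\ref{app:glm}). We do not reprove the extension to heavy-ball momentum in Theorem 14 of Charles and Rush, whose stated bound fails under the usual initialization (Appendix~\ref{app:hb}).

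We leave two questions open. Does \eqref{eq:rate} keep its constant if each $V_c$ is only assumed $k$-conservative? And under the assumptions of Theorem~\ref{thm:convex}, does $f_s$ have a minimizer exactly when $\sum_c f_c$ has one?

\begin{thebibliography}{9}

\bibitem[Bauschke et~al.(2012)]{bauschke2012}
H.~H. Bauschke, V.~Mart\'in-M\'arquez, S.~M. Moffat, and X.~Wang.
Compositions and convex combinations of asymptotically regular firmly nonexpansive mappings are also asymptotically regular.
\emph{Fixed Point Theory and Applications}, 2012. arXiv:1112.4923.

\bibitem[Beck and Teboulle(2009)]{beck2009}
A.~Beck and M.~Teboulle.
A fast iterative shrinkage-thresholding algorithm for linear inverse problems.
\emph{SIAM Journal on Imaging Sciences}, 2(1):183--202, 2009.

\bibitem[Charles and Rush(2022)]{charles2022}
Z.~Charles and K.~Rush.
Iterated vector fields and conservatism, with applications to federated learning.
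In \emph{Algorithmic Learning Theory}, PMLR 167:130--147, 2022. arXiv:2109.03973.

\bibitem[Combettes(2018)]{combettes2018}
P.~L. Combettes.
Monotone operator theory in convex optimization.
\emph{Mathematical Programming}, 170:177--206, 2018. arXiv:1802.02694.

\bibitem[Griewank et~al.(1991)]{griewank1991}
A.~Griewank, H.~Th. Jongen, and M.~K. Kwong.
The equivalence of strict convexity and injectivity of the gradient in bounded level sets.
\emph{Mathematical Programming}, 51:273--278, 1991.

\bibitem[G\"uler(1991)]{guler1991}
O.~G\"uler.
On the convergence of the proximal point algorithm for convex minimization.
\emph{SIAM Journal on Control and Optimization}, 29:403--419, 1991.

\bibitem[Malinovsky et~al.(2020)]{malinovsky2020}
G.~Malinovsky, D.~Kovalev, E.~Gasanov, L.~Condat, and P.~Richt\'arik.
From local SGD to local fixed-point methods for federated learning.
In \emph{International Conference on Machine Learning}, pages 6692--6701, 2020. arXiv:2004.01442.

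\bibitem[McMahan et~al.(2017)]{mcmahan2017}
B.~McMahan, E.~Moore, D.~Ramage, S.~Hampson, and B.~Ag\"uera y Arcas.
Communication-efficient learning of deep networks from decentralized data.
In \emph{Artificial Intelligence and Statistics}, pages 1273--1282, 2017.

\bibitem[Moreau(1965)]{moreau1965}
J.-J. Moreau.
Proximit\'e et dualit\'e dans un espace hilbertien.
\emph{Bulletin de la Soci\'et\'e Math\'ematique de France}, 93:273--299, 1965.

\end{thebibliography}

\appendix

\section{Examples and Counterexamples}

\subsection{A Surrogate Without a Minimizer}\label{app:nomin}

We smooth the folklore example of projections onto two disjoint convex sets at distance zero (see \citealp{bauschke2012}, for what does survive averaging in such cases). In $\R^2$, let
\[
K_1 = \{(u,v) : v \geq e^u\}, \qquad K_2 = \{(u,v) : v \leq 0\},
\]
and let $d_c$ be the distance to $K_c$. Let $\varphi \in \mathcal{C}^\infty(\R)$ vanish on $(-\infty,0]$ and satisfy $\varphi''(r) = e^{-1/r}$ for $r > 0$. Then $0 < \varphi'(r) < r$ for $r > 0$. Take $f_c = \varphi \circ d_c$ and $\beta = \gamma = 1$.

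Each $x \notin K_c$ is uniquely $b + r\nu$, where $b \in \partial K_c$, $\nu$ is the outward unit normal at $b$, and $r = d_c(x) > 0$. The signed distance to $\partial K_c$ is smooth outside $K_c$ and near $\partial K_c$, so $f_c \in \mathcal{C}^\infty$. At $b + r\nu$ we have $\nabla d_c = \nu$, and the Hessian of $f_c$ has eigenvalues $\varphi''(r)$ and $\varphi'(r)\kappa/(1+\kappa r)$, where $\kappa \geq 0$ is the curvature at $b$. Both lie in $[0,1]$, and the Hessian vanishes on $K_c$. So $f_c$ is convex, $\nabla f_c$ is $1$-Lipschitz, and the set of minimizers of $f_c$ is $K_c$.

The map $V_c$ fixes $K_c$ pointwise and sends $b + r\nu$ to $b + \psi(r)\nu$, where $\psi(r) := r - \varphi'(r) \in (0,r)$. Hence for all $j \geq 1$,
\[
I - V_c^j = \nabla(\varphi_j \circ d_c), \qquad \varphi_j(r) := \int_0^r \big(s - \psi^j(s)\big)\,ds.
\]
Thus $V_c$ is $j$-conservative for every $j$, and we may take $f_s = \frac12(\varphi_k \circ d_1 + \varphi_k \circ d_2)$. This function is positive everywhere, since $K_1 \cap K_2 = \emptyset$ and $\varphi_k(r) > 0$ for $r > 0$. But $f_s(u,0) \leq \frac12\varphi_k(e^u) \to 0$ as $u \to -\infty$, so its infimum is not attained.

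\subsection{Generalized Linear Models}\label{app:glm}

The main examples of Charles and Rush are the losses $f(x) = \sum_i \sigma(\ip{x}{z_i})$ with $\sigma \in \mathcal{C}^1(\R)$ and mutually orthogonal $z_i$, which we may take nonzero. Their conservatism can be read off in the coordinates $t_i = \ip{x}{z_i}$. Any field $V = aI + b\nabla f$ acts on $t_i$ by $\theta_i(t) := at + b\norm{z_i}^2\sigma'(t)$, and multiplies the component $x^\perp$ orthogonal to all the $z_i$ by $a$. Therefore
\[
V^k(x) = \nabla\left(\frac{a^k}{2}\norm{x^\perp}^2 + \sum_i \frac{1}{\norm{z_i}^2}\int_0^{\ip{x}{z_i}} \theta_i^k(t)\,dt\right).
\]
Taking $(a,b) = (0,1)$ and $(1,-\gamma)$ shows that $\nabla f$ and $I - \gamma\nabla f$ are $k$-conservative for all $k$, as in their Theorems 3 and 4. In the second case $\theta_i^k(t) = t - \gamma\norm{z_i}^2\sum_{j=0}^{k-1}\sigma'(\theta_i^j(t))$. The integrand in their equation (8) should contain this whole sum, and not only its last term.

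\subsection{Heavy-Ball Momentum}\label{app:hb}

Let $C = k = 1$ and $f_1(u,v) = \frac12(u^2 + 3v^2)$, so that $\alpha = 1$, $\beta = 3$, $f_s = f_1/2$ and $x_s^* = 0$. Theorem 14 of Charles and Rush would give $\norm{x_1} \leq (2-\sqrt3)\norm{x_0}$ for some choice of parameters. Start at $x_0 = (1,1)$ with zero momentum. Whatever the parameters, $x_1$ lies on the line $x_0 + \R\,(1,3)$, so $\norm{x_1} \geq \norm{x_0}/\sqrt5 > (2-\sqrt3)\norm{x_0}$.

\end{document}
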